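\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\dd}{\mathrm d}
\newcommand{\av}[1]{\langle #1\rangle_t}

\title{Exact threshold and noise-induced endemicity in a stochastic SAIRS epidemic model with two saturated incidences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang et al.\ (2024) gave sufficient conditions for persistence, ergodicity and extinction in a SAIRS model whose four compartments are perturbed by independent white noises. For positive noise intensities, we replace them by a necessary and sufficient condition, the sign of a Lyapunov exponent $\lambda$, and we include the critical case. We then study how $\lambda$ depends on the intensity $\sigma_1$ of the noise on the susceptible class. Its value at $\sigma_1=0$ and its limit as $\sigma_1\to\infty$ are explicit. It is strictly monotone between them whenever an explicit combination $\Delta$ of the rates lies outside the interval $[-\sigma_2^2,\sigma_2^2+2\sigma_3^2]$. Both directions occur, and monotonicity can fail inside the interval. It follows that some choice of positive intensities makes the disease endemic if and only if $\max\{R_0,\beta_A\Lambda/(\mu(\delta_I+\mu+d))\}>1$. This can happen when the deterministic reproduction number $R_0$ is arbitrarily small.
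\end{abstract}

\section{Introduction}

Many infections are transmitted by hosts who show no symptoms. The deterministic SAIRS model of Ottaviano et al.\ (2022) therefore distinguishes susceptible ($S$), asymptomatic ($A$), infected ($I$) and recovered ($R$) individuals. Zhang et al.\ (2024) added saturation, disease-induced death and environmental noise, and arrived at
\begin{equation}\label{model}
\left\{\begin{aligned}
\dd S&=[\Lambda-\varphi S-\mu S+\gamma R]\,\dd t+\sigma_1S\,\dd B_1,\\
\dd A&=[\varphi S-aA]\,\dd t+\sigma_2A\,\dd B_2,\\
\dd I&=[\alpha A-cI]\,\dd t+\sigma_3I\,\dd B_3,\\
\dd R&=[\delta_AA+\delta_II-(\gamma+\mu)R]\,\dd t+\sigma_4R\,\dd B_4,
\end{aligned}\right.
\qquad \varphi=\frac{\beta_AA}{1+bA}+\frac{\beta_II}{1+bI},
\end{equation}
where $a=\alpha+\delta_A+\mu$, $c=\delta_I+\mu+d$, and the $B_i$ are independent standard Brownian motions. The parameters are the recruitment rate $\Lambda$, the natural death rate $\mu$, the transmission rates $\beta_A,\beta_I$, the recovery rates $\delta_A,\delta_I$, the rate $\alpha$ of developing symptoms, and the rate $\gamma$ of losing immunity. All of these are positive. The disease-induced death rate $d$ and the saturation coefficient $b$ are nonnegative. Put
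\[
s_0=\frac\Lambda\mu,\quad \bar\mu=\mu+\frac{\sigma_1^2}2,\quad \bar a=a+\frac{\sigma_2^2}2,\quad \bar c=c+\frac{\sigma_3^2}2,\quad \beta=\beta_A\wedge\beta_I .
\]
Without noise, the basic reproduction number is $R_0=s_0(\beta_Ac+\alpha\beta_I)/(ac)$.

The main result of Zhang et al.\ (2024) states that the disease persists, with a unique ergodic stationary distribution, if
\[
R_0^s:=\frac3m\sqrt[3]{\Lambda\alpha\beta}>1,\qquad m=\bar\mu+\bar a+\bar c+\gamma+\mu+\frac{\sigma_4^2}{2}.
\]
They also obtain extinction if $(\beta_A\vee\beta_I)s_0<\frac12\min\{\mu+\delta_A+\sigma_2^2/2,\bar c\}$. These criteria have two limitations. (i) They are far apart. In their first example, the undecided values of $\Lambda$ span five orders of magnitude. (ii) The number $R_0^s$ decreases in every $\sigma_i$, so it cannot detect whether noise ever helps the disease.

Sharp thresholds are known when a single compartment transmits (Dieu et al.\ 2016; Hening et al.\ 2024). With bilinear incidence, those thresholds do not involve $\sigma_1$. With several infected compartments, the general theory of persistence and extinction (Bena\"im 2018; F\"oldes and Stacy 2024) points to a Lyapunov exponent as the threshold, provided that it is nonzero. Nguyen and Strickler (2020) treat zero exponents in several models by comparison with the boundary dynamics. These theories do not say how the exponent depends on the noise. It is also known that fluctuations can move a threshold in seasonal, switched and spatial models (Baca\"er and Ouifki 2007; Evans et al.\ 2013; Bena\"im and Strickler 2019; Bena\"im and Schreiber 2019). We know of no earlier determination of the direction or the range of this effect for system \eqref{model}.

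The direction turns out to be governed by
\[
\Delta=a-c-r,\qquad\text{where } r=\frac{\alpha\beta_I}{\beta_A}.
\]
For positive $\sigma_1,\dots,\sigma_4$, our contributions are as follows.
\begin{itemize}
\item[(i)] A stationary distribution on $(0,\infty)^4$ exists if and only if an exponent $\lambda$ is positive, and it then attracts exponentially fast. If $\lambda\le0$, the disease vanishes in time average and $t^{-1}\ln(A+I)\to\lambda$. The condition $R_0^s>1$ implies $\lambda>0$.
\item[(ii)] The exponent is strictly increasing in $\sigma_1$ if $\Delta>\sigma_2^2+2\sigma_3^2$, and strictly decreasing if $\Delta<-\sigma_2^2$. Its values at both ends are explicit. The constant $-\sigma_2^2$ cannot be improved.
\item[(iii)] Some choice of intensities makes the disease endemic if and only if $\max\{R_0,\beta_As_0/c\}>1$.
\end{itemize}
The form of (i) is what the general theory suggests. Items (ii) and (iii) are the principal new results.

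Section 2 collects preliminary lemmas. Section 3 proves the threshold theorems, and Section 4 analyses the effect of the noise. Section 5 gives numerical examples, and Section 6 concludes.

\section{Preliminaries}

Write $X=(S,A,I,R)$, $N=S+A+I+R$, $\mathcal O=(0,\infty)^4$ and $\av f=t^{-1}\int_0^tf(u)\,\dd u$. Let $L$ be the generator of \eqref{model}. The letter $C$ denotes constants that may change from line to line. For $y\in[0,\infty)^2$ we use the weighted norm $|y|=\beta_Ay_1+\beta_Iy_2$. We also put
\[
\sigma^2=\sigma_2^2+\sigma_3^2,\qquad \sigma_*^2=\sigma_2^2\sigma_3^2/\sigma^2\quad(\sigma_*=0\text{ if }\sigma=0),
\]
\[
\cE_i(u,t)=\exp\{\sigma_i(B_i(t)-B_i(u))-k_i(t-u)\},\qquad (k_1,\dots,k_4)=(\bar\mu,\bar a,\bar c,\gamma+\mu+\sigma_4^2/2).
\]
In this section the intensities may vanish.

The coefficients of \eqref{model} are locally Lipschitz, each coordinate solves a linear equation with a nonnegative source, and $LN\le\Lambda-\mu N$. Hence \eqref{model} defines a nonexplosive Feller process on $[0,\infty)^4$. If $A(0)+I(0)>0$, then $X(t)\in\mathcal O$ for all $t>0$.

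\begin{lemma}\label{apriori}
There is $p>1$ such that, almost surely, $N(t)=o(t)$ and $\limsup_t\av{N^p}<\infty$. Moreover, $\int_0^tH\,\dd B_i=o(t)$ almost surely for every progressive $H$ with $|H|\le C(1+N^p)$.
\end{lemma}

\begin{proof}
Choose $1<p<p'\le2$ with $(p'-1)\max_i\sigma_i^2<2\mu$. For $j\in\{p,p'\}$ we have $L(1+N)^j\le C-\varepsilon(1+N)^j$ with some $\varepsilon>0$. Thus $\sup_t\E N(t)^{p'}<\infty$. The usual linear growth estimate, applied conditionally at time $n$, gives $\sup_n\E\sup_{[n,n+1]}N^{p'}<\infty$. So $N(t)=o(t)$ by the Borel--Cantelli lemma.

By the Burkholder--Davis--Gundy inequality, the variables $\sup_{n\le t\le n+1}|\int_n^tH\,\dd B_i|$ are bounded in $L^{p'/p}$. The strong law for martingale differences and the Borel--Cantelli lemma give the last assertion. It\^o's formula for $(1+N)^p$ then bounds $\av{N^p}$.
\end{proof}

Integrating \eqref{model} and using Lemma \ref{apriori}, we get almost surely
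\begin{equation}\label{balance}
\begin{aligned}
\av{\varphi S}&=a\av A+o(1),& \delta_A\av A+\delta_I\av I&=(\gamma+\mu)\av R+o(1),\\
\alpha\av A&=c\av I+o(1),& \mu\av N+d\av I&=\Lambda+o(1).
\end{aligned}
\end{equation}

In the absence of disease, the susceptible class is
\[
S^x(t)=x\cE_1(0,t)+\Lambda\int_0^t\cE_1(u,t)\,\dd u,\qquad x\ge0 .
\]
Extending $B_1$ to negative times gives the stationary ergodic version $\bar S(t)=\Lambda\int_{-\infty}^t\cE_1(u,t)\,\dd u$. If $\sigma_1>0$, then $1/\bar S(0)$ has the Gamma law with shape $1+2\mu/\sigma_1^2$ and rate $2\Lambda/\sigma_1^2$ (Dufresne 1990). In all cases $\E\bar S=s_0$ and $\E(1/\bar S)=\bar\mu/\Lambda$.

For a locally integrable input $s(t)\ge0$, consider the linear system
\begin{equation}\label{lin}
\dd Y=M(s(t))Y\,\dd t+\begin{pmatrix}\sigma_2Y_1\,\dd B_2\\ \sigma_3Y_2\,\dd B_3\end{pmatrix},\qquad
M(s)=\begin{pmatrix}\beta_As-a&\beta_Is\\ \alpha&-c\end{pmatrix},
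\end{equation}
in which $a$ and $c$ may be any positive numbers. Let $\Phi_s(t,u)$ be its fundamental matrix. Dividing $Y_1$ by $\cE_2$ and $Y_2$ by $\cE_3$ turns \eqref{lin} into a pathwise ordinary differential equation with nonnegative coefficients. Hence $\Phi_s$ is nondecreasing in $s$, is continuous in $s\in L^1_{\rm loc}$ and in the parameters, and has positive entries for $t>u$ if $s>0$ a.e. Also,
\begin{equation}\label{low}
\Phi_s(t,u)\ge\operatorname{diag}(\cE_2(u,t),\cE_3(u,t)),\qquad \det\Phi_s(t,u)\ge\cE_2(u,t)\cE_3(u,t).
\end{equation}
With $q=\beta_IY_2/|Y|\in[0,1]$, It\^o's formula gives
\begin{equation}\label{logY}
\dd\ln|Y|=\Big[\beta_As-c-\Delta(1-q)-\tfrac12\sigma_2^2(1-q)^2-\tfrac12\sigma_3^2q^2\Big]\dd t+\sigma_2(1-q)\,\dd B_2+\sigma_3q\,\dd B_3 .
\end{equation}
For a nonnegative matrix $P$, let $\|P\|_+$ and $\|P\|_-$ be the maximum and the minimum of $|Pe_i|/|e_i|$ over $i=1,2$. The first is submultiplicative, the second is supermultiplicative, and $\|P\|_-|y|\le|Py|\le\|P\|_+|y|$ for $y\ge0$. Define
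\[
D_T^\pm(s)=\ln\|\Phi_s(T,0)\|_\pm-\beta_A\int_0^Ts(t)\,\dd t .
\]
By \eqref{logY}, for every input independent of $(B_2,B_3)$,
\begin{equation}\label{L2}
\E\big(D_T^\pm(s)/T\big)^2\le C\qquad(T\ge1).
\end{equation}
Here $C$ does not depend on $s$ or $T$, and it is locally bounded in the parameters.

\begin{lemma}\label{exponent}
There is a real number $\lambda$ with the following properties.
\begin{itemize}
\item[(i)] For $s=\bar S$ or $s=S^x$, and every nonzero $y\ge0$, $t^{-1}\ln|\Phi_s(t,0)y|\to\lambda$ almost surely and in $L^1$.
\item[(ii)] For every $T\ge1$, $\E D_T^-(\bar S)/T\le\lambda-\beta_As_0\le\E D_T^+(\bar S)/T$.
\item[(iii)] The number $\lambda$ is continuous in the parameters, including at zero intensities.
\end{itemize}
\end{lemma}

\begin{proof}
By the subadditive ergodic theorem, $n^{-1}\ln\|\Phi_{\bar S}(n,0)\|_+$ converges to a constant $\lambda$, which is finite by \eqref{L2}. Since $\Phi_{\bar S}(1,0)$ has positive entries, every nonzero $y\ge0$ has this growth rate. Formula \eqref{logY} extends the limit to real times, and \eqref{L2} gives $L^1$ convergence.

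The function $T\mapsto\E D^+_T(\bar S)$ is subadditive and $T\mapsto\E D^-_T(\bar S)$ is superadditive. After division by $T$, both tend to $\lambda-\beta_As_0$. This proves (ii). For fixed $T$, both are continuous in the parameters, by pathwise continuity and \eqref{L2}. So $\lambda$ is both upper and lower semicontinuous, which is (iii).

Finally, $S^x(t)/\bar S(t)\to1$, because $\int_0^\infty\cE_1(0,u)^{-1}\dd u=\infty$. The process $(1\pm\varepsilon)\bar S$ is the stationary input for the recruitment rate $(1\pm\varepsilon)\Lambda$. Monotonicity in $s$ and (iii) give the almost sure limit for $S^x$. The $L^1$ limit follows from \eqref{L2} and $\E|S^x(t)-\bar S(t)|\le Ce^{-\mu t}$.
\end{proof}

By construction, $\lambda$ does not depend on $b$, $\gamma$ or $\sigma_4$.

We next describe how the growth of \eqref{lin} responds to the input. Fix $T$, a deterministic bounded input $s$ and a vector $y$ with positive entries. Put
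\[
Y(t)=\Phi_s(t,0)y,\quad v(t)=\Phi_s(T,t)^\top\binom{\beta_A}{\beta_I},\quad \zeta=\frac{\beta_Iv_1}{\beta_Av_2},\quad\rho=\frac1\zeta,\quad w=(1-q)\zeta+q .
\]
Thus $w$ lies between $1$ and $\zeta$. The vector $v(t)$ depends only on the noise increments after $t$, so it is independent of the path of $Y$ up to time $t$. All positive and negative moments of $Y_i$ and $v_i$ are bounded on $[0,T]$, by \eqref{low} and the boundedness of $s$. For every $t$ we have $Z:=|Y(T)|=v(t)\cdot Y(t)$, and therefore
\begin{equation}\label{vZ}
\frac{v_1}{Z}=\frac{\beta_A\zeta}{|Y|w}\le\frac{\beta_A(1+\zeta)}{|Y|},\qquad \frac{v_2}Z=\frac{\beta_I}{|Y|w}\le\frac{\beta_I(1+\rho)}{|Y|}.
\end{equation}
Replacing $s$ by $s+\varepsilon\eta$ adds $\varepsilon\eta\,e_1(\beta_A,\beta_I)$ to $M$. Variation of constants gives
\begin{equation}\label{first}
\partial_\varepsilon Z=\int_0^T\eta(t)v_1(t)|Y(t)|\,\dd t,\qquad \partial_{y_i}Z=v_i(0).
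\end{equation}
Set
\[
\Delta_+=\Delta-\sigma_2^2-2\sigma_3^2,\quad\Delta_-=-\Delta-\sigma_2^2,\quad m_+(t)=\E[\zeta(t)(1-\zeta(t))],\quad m_-(t)=\E[1-\rho(t)].
\]

\begin{lemma}\label{adjoint}
The following bounds hold with constants independent of $T$ and $s$.
\begin{itemize}
\item[(i)] $\E\rho(t)\le C$ and $\E\zeta(t)\le C+C(\int_t^{t+1}s)^{-1}$. The last term is omitted if $t+1>T$.
\item[(ii)] For either sign, $\Delta_\pm\ge0$ implies $m_\pm\ge0$. If $\Delta_\pm>0$, then for each $Q$ there is $\varepsilon_Q>0$ such that $m_\pm(t)\ge\varepsilon_Q$ whenever $t+1\le T$ and $s\le Q$ on $[t,t+1]$.
\end{itemize}
\end{lemma}

\begin{proof}
Use the reversed time $\tau=T-t$, and let primes denote $\dd/\dd\tau$. By the pathwise description, $v$ solves \eqref{lin} with $M^\top$ in place of $M$, driven by $B_i(T)-B_i(T-\tau)$. It\^o's formula gives, with a Brownian motion $W$ and $\zeta=\rho=1$ at $\tau=0$,
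\begin{align*}
\dd\zeta&=[(\beta_As\zeta+r)(1-\zeta)-(\Delta-\sigma_3^2)\zeta]\,\dd\tau+\sigma\zeta\,\dd W,\\
\dd\rho&=[(\beta_As+r\rho)(1-\rho)+(\Delta+\sigma_2^2)\rho]\,\dd\tau-\sigma\rho\,\dd W .
\end{align*}

(i) By Jensen's inequality, $(\E\rho)'<0$ whenever $\E\rho>1+|\Delta+\sigma_2^2|/r$. Similarly, $g=\E\zeta$ satisfies $g'\le\beta_Asg(1-g)+r+Cg$. Suppose that $g\le2$ somewhere in $[t,(t+1)\wedge T]$, which is automatic if $t+1>T$. Then Gronwall's inequality gives $g(t)\le C$. Otherwise $(1/g)'\ge\beta_As/2-C/g$ on this interval, so $1/g(t)\ge C^{-1}\int_t^{t+1}s$.

(ii) Another application of It\^o's formula yields the identities
\begin{align*}
m_+'+(\beta_As+r+2\Delta-\sigma_2^2-3\sigma_3^2)\,m_+&=\E\big[(2\beta_As\zeta+r)(1-\zeta)^2+\Delta_+\zeta\big],\\
m_-'+(\beta_As+r)\,m_-&=\E\big[r(1-\rho)^2+\Delta_-\rho\big],
\end{align*}
with $m_\pm=0$ at $\tau=0$. If $\Delta_\pm\ge0$, the corresponding right side is at least $\min_{z\ge0}[r(1-z)^2+\Delta_\pm z]\ge0$. This minimum is positive if $\Delta_\pm>0$. Solving the linear equation proves (ii).
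\end{proof}

\begin{lemma}[Harris' theorem; Hairer and Mattingly 2011]\label{harris}
Let $P$ be a Markov kernel and $\mathcal V\ge0$ a function with $P\mathcal V\le\kappa\mathcal V+C$, where $\kappa<1$. Suppose that for each sublevel set of $\mathcal V$ there is a nonzero measure lying below $P(x,\cdot)$ for all $x$ in that set. Then $P$ has a unique invariant probability $\pi$, $\mathcal V$ is $\pi$-integrable, and $\|P^n(x,\cdot)-\pi\|_{TV}\le C(1+\mathcal V(x))e^{-\varepsilon n}$ for some $\varepsilon>0$.
\end{lemma}

\section{Dynamical properties}

Throughout this section, $\sigma_1,\dots,\sigma_4>0$, $X(0)\in\mathcal O$, and $Y=(A,I)$ when we refer to \eqref{model}. We correct $\ln|y|$ by a solution of a Poisson equation, a device familiar from stochastic stability theory (Baxendale and Stroock 1988). The important feature here is that the gradient bounds hold globally. Let $L_0$ be the generator of $(S^x,Y)$ when $Y$ solves \eqref{lin} with input $S^x$.

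\begin{lemma}\label{corrector}
There are a smooth function $U(x,y)$ on $(0,\infty)^3$ and a constant $K>0$ such that $L_0U=\lambda$, $y_1U_{y_1}+y_2U_{y_2}=1$, and
\begin{equation}\label{Ubounds}
0\le U_x\le\frac K\mu,\qquad 0\le U_{y_i}\le\frac K{|y|},\qquad -C\le U-\ln|y|\le C(1+x).
\end{equation}
\end{lemma}

\begin{proof}
Let $U_T(x,y)=\E\ln|\Phi_{S^x}(T,0)y|$. We have
\[
\int_t^{t+1}S^x\ge\frac\Lambda2\inf_{t\le u\le u'\le t+1}\cE_1(u,u').
\]
The infimum is independent of $\cE_1(0,t)$, and its reciprocal has a finite mean that does not depend on $t$. Apply Lemma \ref{adjoint}(i) conditionally on $B_1$, and use \eqref{vZ} and \eqref{first} with $\eta(t)=\partial_xS^x(t)=\cE_1(0,t)$. For a constant $K$ independent of $T$, we obtain
\[
0\le\partial_xU_T\le K\int_0^T\E\,\cE_1(0,t)\,\dd t\le\frac K\mu,\qquad 0\le\partial_{y_i}U_T\le\frac K{|y|}.
\]
Also $U_T(x,zy)=U_T(x,y)+\ln z$ for $z>0$.

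Let $\tilde U_T$ be $T^{-1}\int_0^TU_t\,\dd t$ minus its value at $(1,1,1)$. These functions have the same properties, so they satisfy \eqref{Ubounds} uniformly in $T$. Along a subsequence they converge locally uniformly to a function $U$.

Let $P^0_t$ be the semigroup of $L_0$. By the Markov property and Lemma \ref{exponent}(i),
\[
P_t^0\tilde U_T-\tilde U_T=\frac1T\int_0^t(U_{T+u}-U_u)\,\dd u\longrightarrow\lambda t .
\]
Dominated convergence gives $P^0_tU=U+\lambda t$, so $U(S^x(t),Y(t))-\lambda t$ is a martingale. The operator $L_0$ is elliptic with smooth coefficients. By optional stopping, on every small ball $U$ equals the solution of $L_0f=\lambda$ with boundary values $U$. Hence $U$ is smooth and $L_0U=\lambda$. The remaining properties pass to the limit.
\end{proof}

Regard $U$ as a function of $(S,A,I)$. Then
\[
LU=\lambda+(\gamma R-\varphi S)U_x-S(|Y|-\varphi)U_{y_1},
\]
and
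\begin{equation}\label{sat}
0\le|Y|-\varphi\le b(A\vee I)\varphi\le(b/\beta)|Y|\varphi .
\end{equation}
With $K_1=K(1/\mu+b/\beta)$, it follows that
\begin{equation}\label{LU}
\lambda-K_1\varphi S\le LU\le\lambda+K\gamma R/\mu .
\end{equation}
By \eqref{Ubounds} and Lemma \ref{apriori}, the martingale part of $U$ and the difference $U-\ln|Y|$ are both $o(t)$. Thus, almost surely,
\begin{equation}\label{sandwich}
\lambda-K_1a\av A+o(1)\le t^{-1}\ln|Y(t)|\le\lambda+(K\gamma/\mu)\av R+o(1).
\end{equation}

\subsection{Stochastic persistence}

\begin{theorem}\label{persist}
If $\lambda>0$, then almost surely
\begin{align*}
\liminf_{t\to\infty}\av S&\ge\frac{\Lambda}{\bar\mu+(\beta_A\vee\beta_I)s_0},&
\liminf_{t\to\infty}\av A&\ge\frac{\lambda}{aK_1},\\
\liminf_{t\to\infty}\av I&\ge\frac{\alpha\lambda}{acK_1},&
\liminf_{t\to\infty}\av R&\ge\frac{(c\delta_A+\alpha\delta_I)\lambda}{(\gamma+\mu)acK_1}.
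\end{align*}
\end{theorem}

\begin{proof}
Since $N=o(t)$, we have $\limsup t^{-1}\ln|Y(t)|\le0$. The bound for $A$ follows from \eqref{sandwich}, and those for $I$ and $R$ follow from \eqref{balance}. It\^o's formula for $\ln S$ gives
\[
\av{\Lambda/S}\le\bar\mu+\av\varphi+o(1)\le\bar\mu+(\beta_A\vee\beta_I)s_0+o(1).
\]
Finally, $\av S\ge1/\av{1/S}$.
\end{proof}

\subsection{Extinction of infectious disease}

\begin{theorem}\label{extinct}
If $\lambda\le0$, then almost surely
\[
\av{A+I+R}\to0,\qquad\av S\to s_0,\qquad t^{-1}\ln(A(t)+I(t))\to\lambda,
\]
and there is no stationary distribution on $\mathcal O$. If $\lambda<0$, then $A$, $I$ and $R$ tend to zero exponentially fast almost surely.
\end{theorem}

\begin{proof}
Let $V=U+KR/\mu$. By \eqref{LU} and \eqref{Ubounds}, there is $K_2>0$ such that
\[
LV\le(K/\mu)(\delta_AA+\delta_II)\le K_2e^V .
\]
Since $AU_{y_1}+IU_{y_2}=1$, the quadratic variation of $V(X(t))$ grows at a rate
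\[
\Gamma_V\ge\sigma_2^2(AU_{y_1})^2+\sigma_3^2(IU_{y_2})^2\ge\sigma_*^2>0 .
\]
Put $K_3=4K_2/\sigma_*^2$ and $f(z)=\int_0^z\exp(-K_3e^u)\,\dd u$. Then $0<f'<1$ and
\[
Lf(V)=f'(V)\big(LV-\tfrac12K_3e^V\Gamma_V\big)\le-K_2e^Vf'(V)<0 .
\]
The martingale part of $f(V)$ is $o(t)$ by Lemma \ref{apriori}.

Fix $Q>0$. If $|V|\le Q$ somewhere in $[0,t]$, let $t'$ be the last such time. It\^o's formula, evaluated at $t'$, shows that for some $\varepsilon_Q>0$
\[
\varepsilon_Q\int_0^t\mathbf 1_{\{|V|\le Q\}}\,\dd u\le K_2\int_0^{t'}e^Vf'(V)\,\dd u\le f(V(X(0)))+Q+o(t).
\]
So the fraction of time spent in $\{|V|\le Q\}$ tends to zero. By \eqref{Ubounds}, the set $\{|Y|\ge\varepsilon,\ N\le1/\varepsilon\}$ is contained in such a set. Therefore
\[
\limsup\av{|Y|}\le\varepsilon+C\varepsilon^{p-1}\limsup\av{N^p}
\]
for every $\varepsilon>0$, and $\av{|Y|}\to0$. The other limits follow from \eqref{balance} and \eqref{sandwich}.

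Under a stationary distribution on $\mathcal O$, the mean of $\av{A\wedge1}$ would be a positive constant. This contradicts bounded convergence.

Finally, $R(t)=\cE_4(0,t)R(0)+\int_0^t\cE_4(u,t)(\delta_AA+\delta_II)\,\dd u$, and $\ln\cE_4(u,t)=-k_4(t-u)+o(t)$ uniformly in $u\in[0,t]$. Hence $\limsup t^{-1}\ln R(t)\le\lambda\vee(-k_4)$.
\end{proof}

\subsection{Stationary distribution and ergodicity}

\begin{theorem}\label{ergodic}
System \eqref{model} has a stationary distribution $\pi$ on $\mathcal O$ if and only if $\lambda>0$. In that case $\pi$ is unique, and there are $\theta,\varepsilon,C>0$ such that
\[
\|\mathbb P(X(t)\in\cdot)-\pi\|_{TV}\le C\big(1+N(0)+(A(0)+I(0))^{-\theta}\big)e^{-\varepsilon t}.
\]
Moreover, $\av{f(X)}\to\int f\,\dd\pi$ almost surely for every continuous $\pi$-integrable $f$. In particular, this holds for each of the four coordinates.
\end{theorem}

\begin{proof}
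Necessity is part of Theorem \ref{extinct}. Let $\lambda>0$, and work on the state space $\mathcal O'=\{X\in[0,\infty)^4:A+I>0\}$.

By Lemma \ref{exponent}(i), we can fix $T\ge1$ with $\E\ln\|\Phi_{S^0}(T,0)\|_->0$. For $\delta>0$, let
\[
s_\delta(t)=\frac{\Lambda}{1+b\delta/\beta}\int_0^te^{-\delta(t-u)}\cE_1(u,t)\,\dd u,\qquad \chi=\|\Phi_{s_\delta}(T,0)\|_- .
\]
As $\delta\downarrow0$, $s_\delta$ increases to $S^0$, so we can fix $\delta$ with $\E\ln\chi>0$. By \eqref{low}, $\chi$ has negative moments of all orders. The derivative of $\theta\mapsto\E\chi^{-\theta}$ at $0$ is $-\E\ln\chi<0$. Hence $\kappa:=\E\chi^{-\theta}<1$ for some $\theta>0$.

The pair $Y=(A,I)$ solves \eqref{lin} with input $S\varphi/|Y|$. Let $\tau_\delta$ be the first time that $|Y|\ge\delta$. Before $\tau_\delta$ we have $\varphi\le\delta$, so \eqref{sat} and variation of constants for $S$ give $S\varphi/|Y|\ge s_\delta$. If $\tau_\delta>T$, it follows that $|Y(T)|\ge\chi|Y(0)|$. If $\tau_\delta\le T$, then \eqref{low} gives $|Y(T)|\ge\delta\inf_{u\le T}(\cE_2(u,T)\wedge\cE_3(u,T))$. Consequently,
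\[
\E|Y(T)|^{-\theta}\le\kappa|Y(0)|^{-\theta}+C,\qquad \E N(T)\le e^{-\mu T}N(0)+s_0 .
\]
So $\mathcal V=|Y|^{-\theta}+N$ satisfies the drift condition of Lemma \ref{harris} for the time-$T$ kernel.

The sublevel sets of $\mathcal V$ are compact in $\mathcal O'$. On any smooth bounded domain with closure in $\mathcal O$, ellipticity shows that the killed process has a positive continuous transition density. Fix an open ball $\mathcal B$ with closure in $\mathcal O$. The probability that $X(T/2)\in\mathcal B$ is positive for every starting point in $\mathcal O'$, and it is lower semicontinuous by the Feller property. It is therefore bounded below on each sublevel set. From $\mathcal B$, the kernel at time $T/2$ dominates a fixed multiple of Lebesgue measure on $\mathcal B$. Thus Lemma \ref{harris} applies.

By uniqueness, $\pi$ is invariant for the whole semigroup, is ergodic, and is carried by $\mathcal O$. The total variation distance to $\pi$ is nonincreasing, so the estimate extends to all $t$. The event $\{\av{f(X)}\to\int f\,\dd\pi\}$ is shift invariant and has probability one under $\pi$. By convergence in total variation, it has probability one from every initial value.
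\end{proof}

\section{Effect of the noise on the threshold}

We call the disease \emph{endemic} when all intensities are positive and $\lambda>0$. Statements about $\lambda$ itself also allow zero intensities. Write $\lambda^\circ(\sigma_1;a,c)$ for the exponent when $\sigma_2=\sigma_3=0$. Adding a constant to both $a$ and $c$ subtracts that constant from the exponent.

\begin{theorem}\label{bounds}
(i) We have $\lambda^\circ(\sigma_1;\bar a,\bar c)\le\lambda\le\lambda^\circ(\sigma_1;a,c)-\sigma_*^2/2$.

(ii) We have $(\lambda+\bar a-\beta_As_0)(\lambda+\bar c)\ge\alpha\beta_I\Lambda/\bar\mu$, and both factors are positive. Hence $\lambda>0$ whenever
\[
R_1:=\frac{\beta_As_0}{\bar a}+\frac{\alpha\beta_I\Lambda}{\bar\mu\,\bar a\,\bar c}>1 .
\]
\end{theorem}

\begin{proof}
Let $Y$ solve \eqref{lin} with input $\bar S$ and $Y(0)=(1,1)$.

(i) Condition on $\bar S$. The iteration series of the pathwise equation writes $|Y(T)|$ as a positive mixture of exponentials of linear functionals of $B=(B_2,B_3)$. By the Cauchy--Schwarz inequality, $|Y(T;B)|\,|Y(T;-B)|\ge|Y(T;0)|^2$; this is the log-convexity argument of Kingman (1961). The vector $Y(\cdot\,;0)$ solves the noise-free system with rates $\bar a,\bar c$. Since $B$ and $-B$ have the same law, the lower bound follows.

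The matrix $\operatorname{diag}(\sigma_2^2,\sigma_3^2)-\sigma_*^2\mathbf 1\mathbf 1^\top$ is positive semidefinite. So, in law, $(\sigma_2B_2,\sigma_3B_3)=\sigma_*W\mathbf 1+W'$, with independent centred Brownian motions $W$ (scalar and standard) and $W'$ (planar). Then $Y=e^{\sigma_*W-\sigma_*^2t/2}Y'$, where $Y'$ is driven by $W'$. The conditional mean $\E[Y'\mid\bar S]$ solves the noise-free system with rates $a,c$. Jensen's inequality gives the upper bound.

(ii) It\^o's formula for $\ln Y_1$ and $\ln Y_2$, together with $\limsup t^{-1}\ln Y_i\le\lambda$, gives
\[
\av{\beta_I\bar SY_2/Y_1}\le\lambda+\bar a-\beta_As_0+o(1),\qquad\av{\alpha Y_1/Y_2}\le\lambda+\bar c+o(1).
\]
By the Cauchy--Schwarz and Jensen inequalities, the product of the left sides is at least $\alpha\beta_I\av{\bar S^{1/2}}^2\ge\alpha\beta_I/\av{1/\bar S}$. This tends to $\alpha\beta_I\Lambda/\bar\mu$. If $\lambda\le0$, we obtain $(\bar a-\beta_As_0)\bar c\ge\alpha\beta_I\Lambda/\bar\mu$, that is, $R_1\le1$.
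\end{proof}

\begin{remark}
Since $27\bar\mu\bar a\bar c\le(\bar\mu+\bar a+\bar c)^3<m^3$, we have $R_1>(R_0^s)^3$. So Theorems \ref{persist} and \ref{ergodic} apply whenever $R_0^s>1$. Likewise, the computation of Zhang et al.\ (2024) for $\ln(A+I)$, applied to \eqref{lin}, shows that their extinction condition implies $\lambda<0$.
\end{remark}

We now turn to $\sigma_1$. It does not change the mean of $\bar S$, so its effect depends on the curvature of the growth rate as a functional of the input. For deterministic bounded $s\ge0$, put $G(s)=\E\ln|\Phi_s(T,0)\mathbf 1|$.

\begin{lemma}\label{convex}
Choose a sign and suppose that $\Delta_\pm\ge0$. For bounded $s,\eta\ge0$, the map $\varepsilon\mapsto\pm G(s+\varepsilon\eta)$ is convex on $[0,\infty)$. If $\Delta_\pm>0$, then for each $Q$ there is $\varepsilon_Q>0$, independent of $T$, such that
\[
\pm\partial_\varepsilon^2G(s+\varepsilon\eta)\ge\varepsilon_Q\Big(\int_{t_0}^{t_0+1}\eta\Big)^2
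\]
whenever $1\le t_0\le T-2$ and $s+\varepsilon\eta\le Q$ on $[t_0-1,t_0+2]$.
\end{lemma}

\begin{proof}
Evaluate all quantities at the input $s+\varepsilon\eta$, and write $\Phi=\Phi_{s+\varepsilon\eta}(t,u)$ for $u<t$. A second variation of constants gives
\[
\partial_\varepsilon^2Z=2\iint_{u<t}\eta(u)\eta(t)\,v_1(t)\,|\Phi e_1|\,|Y(u)|\,\dd u\,\dd t .
\]
Combining this with \eqref{first}, we find $\partial_\varepsilon^2\ln Z=2\iint_{u<t}\eta(u)\eta(t)H(u,t)\,\dd u\,\dd t$, where
\[
H(u,t)=\frac{v_1(t)|Y(u)|}{Z^2}\Big[\,|\Phi e_1|\;v(t)\cdot\Phi Y(u)-|\Phi Y(u)|\;v(t)\cdot\Phi e_1\Big].
\]
The bracket is the determinant of the product
\[
\begin{pmatrix}\beta_A&\beta_I\\ v_1(t)&v_2(t)\end{pmatrix}\Phi\begin{pmatrix}1&Y_1(u)\\0&Y_2(u)\end{pmatrix},
\]
so it equals $(\beta_Av_2(t)-\beta_Iv_1(t))\,Y_2(u)\det\Phi$. By \eqref{vZ},
\[
H(u,t)=J(u,t)\,\frac{\zeta(t)(1-\zeta(t))}{w(t)^2},\qquad J(u,t)=\beta_A^2\,q(u)\,\frac{|Y(u)|^2}{|Y(t)|^2}\det\Phi>0 .
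\]
Since $w$ lies between $1$ and $\zeta$, considering $\zeta\le1$ and $\zeta\ge1$ separately gives
\[
\zeta(1-\zeta)\le\frac{\zeta(1-\zeta)}{w^2}\le\rho-1 .
\]
The variable $J(u,t)$ depends on the noise before $t$, while $\zeta(t)$ depends on the noise after $t$. Hence
\[
\E J(u,t)\;m_+(t)\le\E H(u,t)\le-\E J(u,t)\;m_-(t).
\]
All moments involved are bounded locally uniformly in $\varepsilon$, so we may differentiate under the expectation. Convexity now follows from Lemma \ref{adjoint}(ii).

For the strict bound, it remains to bound $\E J(u,t)$ below for $t_0\le u<t\le t_0+1$. Consider the event that $B_2$ and $B_3$ oscillate by at most $1$ on $[t_0-1,t_0+1]$. It has a fixed positive probability, and on it the pathwise equation has bounded coefficients on that interval. So $|Y(t)|/|Y(u)|$ and $|Y(u)|/|Y(u-1)|$ are bounded above. The equation for $Y_2$ and \eqref{low} bound $Y_2(u)/|Y(u-1)|$ and $\det\Phi$ below. Thus $q(u)$, and then $J(u,t)$, are bounded below on this event by constants depending only on $Q$ and the parameters.
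\end{proof}

\begin{theorem}\label{mono}
Fix all parameters except $\sigma_1$.
\begin{itemize}
\item[(i)] If $\Delta\ge\sigma_2^2+2\sigma_3^2$, then $\lambda$ is nondecreasing in $\sigma_1$. If $\Delta\le-\sigma_2^2$, then it is nonincreasing. The monotonicity is strict when the inequality on $\Delta$ is strict.
\item[(ii)] For every $\Delta$,
\[
\lim_{\sigma_1\to\infty}\lambda=\lambda_\infty:=\beta_As_0-(\bar a\wedge\bar c).
\]
\item[(iii)] Let $\lambda_0$ be the value at $\sigma_1=0$. If $\sigma=0$, it is the largest eigenvalue of $M(s_0)$. If $\sigma>0$, then
\[
\lambda_0=-\bar c+\sqrt{\alpha\beta_Is_0}\;\frac{\mathsf K_{\nu+1}(\omega)}{\mathsf K_\nu(\omega)},\qquad \nu=\frac{2(\beta_As_0-\bar a+\bar c)}{\sigma^2},\quad\omega=\frac{4\sqrt{\alpha\beta_Is_0}}{\sigma^2},
\]
where $\mathsf K_\nu$ is the modified Bessel function of the second kind.
\end{itemize}
\end{theorem}

\begin{proof}
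(i) We insert extra noise one increment at a time. This is a Lindeberg replacement argument, in the spirit of the convexity inequality of Kahane (1985). Choose the sign with $\Delta_\pm\ge0$. Fix $\varsigma>0$, an integer $T\ge4$ and an independent Brownian motion $B'$. For $h=1/n$ and $1\le k\le nT$, put
\[
\xi_k=\exp\{\varsigma(B'(kh)-B'((k-1)h))-\varsigma^2h/2\}.
\]
For $z\in(0,\infty)^{nT}$, define
\[
S[z](t)=s_0\cE_1(0,t)\prod_{kh\le t}z_k+\Lambda\int_0^t\cE_1(u,t)\prod_{u<kh\le t}z_k\,\dd u,
\]
and let $S_k=S[\xi_1,\dots,\xi_k,1,\dots,1]$. Then $S_0=S^{s_0}$, and $\E S_k(t)=s_0$ for all $k$ and $t$.

As $n\to\infty$, $S_{nT}$ converges uniformly on $[0,T]$, almost surely, to the disease-free process $S'$ driven by $\sigma_1B_1+\varsigma B'$. Its intensity is $(\sigma_1^2+\varsigma^2)^{1/2}$. By \eqref{L2}, the functional $G(s)-\beta_A\int_0^Ts$ is bounded and continuous. Hence $\E G(S_{nT})\to\E G(S')$.

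Given $B_1$ and $\xi_1,\dots,\xi_{k-1}$, the path $S_k$ is an affine function of $\xi_k$, with nonnegative intercept and nonnegative slope $\eta$. By Lemma \ref{convex}, $\psi(\xi_k):=\pm G(S_k)$ is convex in $\xi_k$, and $\psi(1)=\pm G(S_{k-1})$. Since $\E\xi_k=1$, Jensen's inequality gives
\begin{equation}\label{step}
\pm\big(\E G(S_k)-\E G(S_{k-1})\big)\ge0 .
\end{equation}
Sum over $k$ and let $n\to\infty$. Then divide by $T$ and let $T\to\infty$. By Lemma \ref{exponent}(i), this proves monotonicity.

Suppose now that $\Delta_\pm>0$ and $t_0=kh\in[1,T-2]$. Let $\Omega_k$ be the event on which:
\begin{itemize}
\item $S_{k-1}(t_0-1)\le2s_0$;
\item $B_1$ oscillates by at most $1$ on $[t_0-1,t_0+2]$;
\item $B'$ oscillates by at most $1$ on $[t_0-1,t_0-h]$.
\end{itemize}
This event is independent of $\xi_k$. By Markov's inequality and independence of increments, its probability is bounded below uniformly in $k,n,T$.

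On $\Omega_k$ there is a constant $Q$, also independent of $k,n,T$, such that $S_k\le Q$ on $[t_0-1,t_0+2]$ whenever $\xi_k\le2$. After enlarging $Q$, we also have $\eta(t)=S_{k-1}(t_0)\cE_1(t_0,t)\ge1/Q$ on $[t_0,t_0+1]$, because of the recruitment during $[t_0-1,t_0]$. Lemma \ref{convex} gives $\psi''\ge\varepsilon_Q/Q^2$ on $(0,2]$. Hence, on $\Omega_k$,
\[
\psi(z)\ge\psi(1)+\psi'(1)(z-1)+\frac{\varepsilon_Q}{2Q^2}(z-1)^2\mathbf 1_{\{z\le2\}} .
\]
As $h\to0$, $\E[(\xi_k-1)^2;\xi_k\le2]\sim\varsigma^2h$. So for large $n$ the left side of \eqref{step} is at least $\varepsilon'h$, with $\varepsilon'>0$ independent of $k,n,T$. Summation gives $\pm(\E G(S')-\E G(S^{s_0}))\ge\varepsilon'(T-3)$, and strictness follows.

(ii) Let $h=\sigma_1^{-2}\to0$. The Gamma law of $1/\bar S(0)$ gives $\E\bar S(0)^{3/4}=O(h^{3/4})$. Also, $\E[\int_0^h\bar S\mid\bar S(0)]\le h(\bar S(0)+\Lambda h)$. By Jensen's inequality, $\E(\int_0^h\bar S)^{3/4}=O(h^{3/2})$. Subadditivity of $z\mapsto z^{3/4}$ and stationarity give, for fixed $T$,
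\[
\E\Big(\int_0^T\bar S\Big)^{3/4}\le(T/h+1)\,O(h^{3/2})\to0 .
\]
Thus $\bar S\to0$ in $L^1[0,T]$ in probability, although its mean remains $s_0$. By \eqref{L2}, $\E D_T^\pm(\bar S)\to\E D^\pm_T(0)$.

For the zero input,
\[
\Phi_0(T,0)=\begin{pmatrix}\cE_2(0,T)&0\\ \alpha\int_0^T\cE_2(0,u)\cE_3(u,T)\,\dd u&\cE_3(0,T)\end{pmatrix}.
\]
Its columns have growth rates $-(\bar a\wedge\bar c)$ and $-\bar c$. Letting $T\to\infty$ in Lemma \ref{exponent}(ii), we obtain
\[
\beta_As_0-\bar c\le\liminf_{\sigma_1\to\infty}\lambda\le\limsup_{\sigma_1\to\infty}\lambda\le\lambda_\infty .
\]
Theorem \ref{bounds}(ii) supplies the remaining bound $\lambda>\beta_As_0-\bar a$.

(iii) The case $\sigma=0$ is clear. For $\sigma>0$ we use a standard one-dimensional computation (compare Comets et al.\ 2019). With a constant input $s$, the variable $z=\ln(Y_1/Y_2)$ satisfies
\begin{equation}\label{z}
\dd z=(\beta_As-\bar a+\bar c+\beta_Ise^{-z}-\alpha e^z)\,\dd t+\sigma\,\dd W .
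\end{equation}
For $s=s_0$, its stationary density is proportional to $\exp\{\nu z-2\sigma^{-2}(\beta_Is_0e^{-z}+\alpha e^z)\}$. The equation for $\ln Y_2$ gives $\lambda_0=\alpha\E e^z-\bar c$. The formula follows from $2\mathsf K_\nu(\omega)=\int_{\mathbb R}e^{\nu u-\omega\cosh u}\,\dd u$.
\end{proof}

Let $\mathcal R_-(a,c)$ and $\mathcal R_+(a,c)$ be the smaller and the larger of the two numbers
\[
\frac{s_0(\beta_Ac+\alpha\beta_I)}{ac}\qquad\text{and}\qquad\frac{\beta_As_0}{a\wedge c}.
\]

\begin{theorem}\label{classify}
Consider system \eqref{model} with positive intensities.
\begin{itemize}
\item[(i)] If $\mathcal R_-(\bar a,\bar c)>1$, the disease is endemic for every $\sigma_1$. If $\mathcal R_+(a+\sigma_*^2/2,c+\sigma_*^2/2)\le1$, it is endemic for no $\sigma_1$.
\item[(ii)] Some choice of $\sigma_1,\dots,\sigma_4$ makes the disease endemic if and only if
\[
R_*:=\max\Big\{R_0,\ \frac{\beta_A\Lambda}{\mu(\delta_I+\mu+d)}\Big\}>1 .
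\]
If $R_*\le1$, the disease dies out exponentially fast for every choice.
\item[(iii)] Let $\Delta\notin[-\sigma_2^2,\sigma_2^2+2\sigma_3^2]$. If $\lambda_0\lambda_\infty\ge0$, the sign of $\lambda$ is the same for all $\sigma_1>0$. Otherwise there is a unique critical intensity $\sigma_1^*>0$. The disease is then endemic exactly for $\sigma_1>\sigma_1^*$ if $\lambda_0<0<\lambda_\infty$, and exactly for $\sigma_1<\sigma_1^*$ if $\lambda_\infty<0<\lambda_0$.
\item[(iv)] Suppose that $R_0\le1$, $\bar c<\beta_As_0$ and $\sigma_2^2+2\sigma_3^2<\Delta$. Then the disease is endemic exactly when $\sigma_1$ exceeds a finite positive critical value.
\end{itemize}
\end{theorem}

\begin{proof}
When $\sigma_2=\sigma_3=0$, one of the two cases of Theorem \ref{mono}(i) always holds. So $\lambda^\circ(\sigma_1;a,c)$ lies between its two end values. These have the signs of $R_0-1$ and $\beta_As_0/(a\wedge c)-1$, and the same reasoning applies to any other pair of rates. Together with Theorem \ref{bounds}(i), this proves (i).

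Since $\beta_As_0/a<R_0$, we have $R_*=\mathcal R_+(a,c)$. If $R_*\le1$, then $\lambda\le-\sigma_*^2/2<0$. If $R_*>1$, then $\lambda^\circ(\sigma_1;a,c)>0$ for small or for large $\sigma_1>0$. By continuity, $\lambda>0$ for small positive $\sigma_2,\sigma_3$. This proves (ii).

Part (iii) follows from strict monotonicity and continuity. In (iv), $\lambda_0\le-\sigma_*^2/2<0$ by Theorem \ref{bounds}(i), and $\lambda_\infty\ge\beta_As_0-\bar c>0$. So (iii) applies.
\end{proof}

\begin{remark}
We have $R_0=(\beta_As_0/c)(c+r)/a$. Increasing $\delta_A$ makes $R_0$ arbitrarily small and $\Delta$ arbitrarily large, without changing $\beta_As_0/c$. So Theorem \ref{classify}(iv) gives endemic states with arbitrarily small $R_0$. The proof of Theorem \ref{mono}(ii) shows the mechanism. For large $\sigma_1$, the susceptibles appear in short bursts, which multiply the infection at mean rate $\beta_As_0$. Between bursts the infection decays only at the slower of the rates $\bar a$ and $\bar c$.
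\end{remark}

Some restriction on $\Delta$ is necessary in Theorem \ref{mono}(i), and the constant $-\sigma_2^2$ is optimal.

\begin{theorem}\label{reentrant}
Let $\sigma_2,\sigma_3>0$ and $-\sigma_2^2<\Delta<(\sigma_3^2-\sigma_2^2)/2$. There are parameters with these values of $\sigma_2,\sigma_3,\Delta$ for which the disease dies out for all small and all large $\sigma_1$, but is endemic for some intermediate $\sigma_1$.
\end{theorem}

\begin{proof}
Fix $\alpha,\beta_A,\beta_I$, and choose $a>\alpha$ and $c>0$ with $a-c-r=\Delta$. Let $\ell(s)$ be the exponent for the constant input $s$. Let $n_j=\E e^{-jz}$ under the stationary law of \eqref{z}. Stationarity gives
\[
\alpha n_{j-1}=(\beta_As-\bar a+\bar c-j\sigma^2/2)\,n_j+\beta_Is\,n_{j+1}\qquad(j\ge0).
\]
The case $j=0$ gives $\ell(s)=\beta_As-\bar a+\beta_Is\,n_1$. As $s\to\infty$, the cases $j=1,2,3$ give first $n_j=O(s^{-j})$ and then $n_2=\alpha^2/(\beta_As)^2+O(s^{-3})$. Substituting into the case $j=1$ yields
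\begin{equation}\label{expansion}
\ell(s)=\beta_As-\bar a+r+\frac{r(\Delta+\sigma_2^2)}{\beta_As}+O(s^{-2}).
\end{equation}
The remainder bound holds for all $s>0$, because $\ell(s)-\beta_As$ is bounded by \eqref{logY}.

Take $\Lambda=\mu s_0$, $\sigma_1^2=2\mu$ and $d=0$. Let $\mu\to0$, adjusting $\delta_A$ and $\delta_I$ so that $a$ and $c$ stay fixed. In law, $\bar S(t)=\tilde S(\mu t)$ for a fixed continuous stationary process $\tilde S$. Here $\tilde S(0)=s_0/\xi$, and $\xi$ has the Gamma law with shape $2$ and rate $1$. Apply the lower bound of Lemma \ref{exponent}(ii), letting $\mu\to0$ and then $T\to\infty$. By \eqref{L2}, we obtain $\liminf_{\mu\to0}\lambda\ge\E\,\ell(s_0/\xi)$.

Since $\E\xi^{-1}=1$, $\E\xi=2$ and $\E\xi^2<\infty$, formula \eqref{expansion} gives
\[
\E\,\ell(s_0/\xi)-\ell(s_0)=\frac{r(\Delta+\sigma_2^2)}{\beta_As_0}+O(s_0^{-2}),\qquad \ell(s_0)-\lambda_\infty=r-(\bar a-\bar c)^++O(s_0^{-1}).
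\]
The assumptions on $\Delta$ make both differences positive for large $s_0$. Fix such an $s_0$ with $\lambda_0=\ell(s_0)>0$, and then a small $\mu$. At $\sigma_1=\sqrt{2\mu}$ we have $\lambda>\lambda_0>\lambda_\infty$. Finally, add to both $\delta_A$ and $\delta_I$ a constant lying strictly between $\lambda_0$ and this value of $\lambda$. This leaves $\Delta$ unchanged and gives the required signs.
\end{proof}

\section{Numerical examples}

The following examples evaluate the explicit criteria above. No simulation is involved.

\begin{example}
Take the rates in Example 1 of Zhang et al.\ (2024): $\beta_A=\beta_I=0.01$, $\alpha=\gamma=0.5$, $\delta_A=\delta_I=b=0.2$, $\mu=2\times10^{-5}$, $d=0.0027$ and $\sigma_i=0.05$. Let $\Lambda$ vary. Their criteria give extinction for $\Lambda$ below about $2.0\times10^{-4}$ and persistence for $\Lambda$ above about $20.7$. Theorem \ref{classify}(i) gives extinction for $\Lambda\le4.05\times10^{-4}$ and endemicity for $\Lambda\ge4.08\times10^{-4}$. Both conclusions hold for every $\sigma_1>0$.
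\end{example}

\begin{example}\label{ex2}
Take $\Lambda=\mu=0.01$, $\alpha=0.1$, $\delta_A=0.89$, $\delta_I=0.09$, $d=0$, $\beta_A=0.5$, $\beta_I=0.05$ and $\sigma_2=\sigma_3=0.1$. Then $R_0=0.55$, $\Delta=0.89$ and $\lambda_\infty=0.395$. By Theorem \ref{classify}(iv), the disease is endemic exactly when $\sigma_1$ exceeds a critical value.
\end{example}

\begin{example}
In Example \ref{ex2}, change the transmission rates to $\beta_A=0.05$ and $\beta_I=2$. Then $\Delta=-3.1$ and $\lambda_\infty=-0.055$. At $\sigma_1=0$ we have $R_1>1.9$, so $\lambda_0>0$. By Theorem \ref{classify}(iii), the disease is now endemic exactly when $\sigma_1$ is below a critical value.
\end{example}

\section{Conclusion}

For positive noise intensities, the sign of $\lambda$ decides the long-time behavior of the stochastic SAIRS model \eqref{model}, including the case $\lambda=0$. The threshold does not depend on saturation, on the loss of immunity, or on the noise in the recovered class. Noise in the susceptible class promotes the disease when $\Delta>\sigma_2^2+2\sigma_3^2$ and suppresses it when $\Delta<-\sigma_2^2$. Thus $R_0<1$ does not guarantee eradication. The condition that guarantees it for all positive intensities is exactly $R_*\le1$.

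Some questions remain. We have no closed formula for $\lambda$ for general $0<\sigma_1<\infty$. We have not described its dependence on $\sigma_1$ throughout the interval $-\sigma_2^2<\Delta<\sigma_2^2+2\sigma_3^2$, and we do not know whether the upper endpoint is optimal. The optimal control problem of Zhang et al.\ (2024) is not addressed here.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Baca\"er N, Ouifki R (2007). Growth rate and basic reproduction number for population models with a simple periodic factor. \emph{Math. Biosci.} 210, 647--658.

Baxendale PH, Stroock DW (1988). Large deviations and stochastic flows of diffeomorphisms. \emph{Probab. Theory Related Fields} 80, 169--215.

Bena\"im M (2018). Stochastic persistence. arXiv:1806.08450.

Bena\"im M, Schreiber SJ (2019). Persistence and extinction for stochastic ecological models with internal and external variables. \emph{J. Math. Biol.} 79, 393--431.

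Bena\"im M, Strickler E (2019). Random switching between vector fields having a common zero. \emph{Ann. Appl. Probab.} 29, 326--375.

Comets F, Giacomin G, Greenblatt RL (2019). Continuum limit of random matrix products in statistical mechanics of disordered systems. \emph{Comm. Math. Phys.} 369, 171--219.

Dieu NT, Nguyen DH, Du NH, Yin G (2016). Classification of asymptotic behavior in a stochastic SIR model. \emph{SIAM J. Appl. Dyn. Syst.} 15, 1062--1084.

Dufresne D (1990). The distribution of a perpetuity, with applications to risk theory and pension funding. \emph{Scand. Actuar. J.} 1990, 39--79.

Evans SN, Ralph PL, Schreiber SJ, Sen A (2013). Stochastic population growth in spatially heterogeneous environments. \emph{J. Math. Biol.} 66, 423--476.

F\"oldes J, Stacy D (2024). Stochastic extinction, an average Lyapunov function approach. arXiv preprint.

Hairer M, Mattingly JC (2011). Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Progr. Probab. 63, 109--117.

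Hening A, Nguyen DH, Ta T, Ungureanu SC (2024). Long-term behavior of stochastic SIQRS epidemic models. arXiv:2406.01718.

Kahane JP (1985). Sur le chaos multiplicatif. \emph{Ann. Sci. Math. Qu\'ebec} 9, 105--150.

Kingman JFC (1961). A convexity property of positive matrices. \emph{Quart. J. Math.} 12, 283--284.

Nguyen DH, Strickler E (2020). A method to deal with the critical case in stochastic population dynamics. arXiv:2001.00895.

Ottaviano S, Sensi M, Sottile S (2022). Global stability of SAIRS epidemic models. \emph{Nonlinear Anal. Real World Appl.} 65, 103501.

Zhang X, Li Z, Chen S, Yang J (2024). Dynamical behavior and optimal control of a stochastic SAIRS epidemic model with two saturated incidences. arXiv:2405.09982.

\endgroup
\end{document}
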